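# Nearly Smallest Enclosing Ellipsoids of Semialgebraic Sets from Polynomial-Size SDP Relaxations in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kojima and Yamashita showed that a convex relaxation in a lifting space yields an ellipsoid or elliptic cylinder of prescribed shape enclosing a semialgebraic set $F\subset\mathbb R^m$. Their theorem does not compare its squared radius with the smallest possible one, $\gamma^*$. We give such a comparison for the dense Lasserre relaxation when the description of $F$ includes a ball constraint. Suppose that the data are integers, that $\gamma^*>0$, and that $N\ge2$ bounds the dimension, the number of inequalities, the degrees and the bit lengths. Then, for $0<\delta\le1$, the relaxation order $(N+\log_2(1/\delta))^{c^m}\delta^{-1/2}$ gives a squared radius at most $(1+\delta)\gamma^*$, where $c$ is an absolute constant. In every fixed dimension, one SDP of size polynomial in $N$ and $1/\delta$ therefore suffices. No convexity or constraint qualification is required. We also give examples which need an order proportional to $N\delta^{-1/2}$, and apply the result to error bounds in polynomial optimization.

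## 1 Introduction

An $m\times m$ positive semidefinite matrix $M$ determines the ellipsoidal sets
$$E(z,\gamma)=\{x\in\mathbb R^m:\varphi(x,z)\le\gamma\},\qquad \varphi(x,z)=(x-z)^TM(x-z).$$
They are ellipsoids if $M$ is nonsingular and elliptic cylinders otherwise. For a nonempty compact semialgebraic set $F$, let $\gamma^*$ be the least $\gamma$ for which some $E(z,\gamma)$ contains $F$. The main theorem of Kojima and Yamashita [9, Theorem 2.3] produces an enclosing set $E(\hat z,\hat\gamma)$ from one concave maximization over a convex relaxation of $F$. A closely related construction is the relaxed Chebyshev center of Eldar, Beck and Teboulle [5]. We write $\hat\gamma_\omega$ for the value obtained from Lasserre's relaxation [10] of order $\omega$.

The theorem leaves open how large $\hat\gamma_\omega/\gamma^*$ can be. Tang, Lasserre and Yang [15] proved that $\hat\gamma_\omega\to\gamma^*$ for Archimedean descriptions. Xia, Yang and Wang [16] bounded the ratio at the first order for intersections of balls, in terms of the positions of the balls. For general sets, quantitative information comes from effective versions of Putinar's theorem [1, 7]. The best rate is due to Zhao and Gan [17] and to Blomenhofer et al. [3], and gives
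$$\hat\gamma_\omega-\gamma^*\le C(\log\omega)^4/\omega^2 .$$
This estimate is additive, and $C$ depends on the constraints in an unspecified way. To deduce the ratio $1+\delta$ from it, one needs an order at least proportional to $(\delta\gamma^*)^{-1/2}$. That quantity can be exponential in the length of the input even for $m=1$.

Our purpose is to bound the ratio itself, uniformly in the data. Assume that one constraint describes a ball, that the data are integers, and that $\gamma^*>0$. Let $N\ge2$ bound $m$, the number of constraints, the degrees and the bit lengths. For $0<\delta\le1$ we prove that
$$\gamma^*\le\hat\gamma_\omega\le(1+\delta)\gamma^*\qquad\text{if }\ \omega\ge\frac{(N+\log_2(1/\delta))^{c^m}}{\sqrt\delta}. \tag{1}$$
For fixed $m$, the order and the size of the SDP are polynomial in $N$ and $1/\delta$. We know of no earlier bound of this kind for general semialgebraic sets. The gain lies in the dependence on the data. For a single fixed set and $\delta\to0$, the power of the logarithm in [3, 17] is better than ours.

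The proof first constructs a positivity certificate with a denominator, and then removes the denominator with a Chebyshev polynomial. This scheme, together with the use of Newman's polynomials [12], appears in Zhao and Gan [17]. Their certificate comes from the degree bound of Lombardi, Perrucci and Roy [11], which is a tower of exponentials even for fixed $m$, and from a compactness argument for the coefficients. Our main step replaces both by a construction of polynomial degree and polynomial bit length in fixed dimension. It rests on a rational formula for an approximately positive semidefinite Gram matrix of a nonnegative univariate polynomial. The formula averages over all pairings of the complex roots, with weights that favor pairs of conjugate roots.

Relative accuracy matters in the application which motivated [9]. There $F$ consists of the feasible points of an optimization problem whose objective values do not exceed that of a computed solution. As the solution improves, $\gamma^*$ typically becomes very small. By (1), the order needed for a nearly best error bound grows only polynomially with the number of digits of the objective level.

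Section 2 proves the main theorem, which allows real data. Section 3 derives (1), treats ellipsoids of free shape, and gives a lower bound on the order. Section 4 deals with polynomial optimization.

## 2 Main results

### 2.1 Notation and symbols

For a polynomial $f$, let $\|f\|_1$ be the sum of the absolute values of its coefficients. We say that $f$ has *size at most $N$* if $\deg f\le N$ and $\|f\|_1\le2^N$. Size bounds add under multiplication. We abbreviate "sum of squares of real polynomials" by SOS. The constants $c,c_1,c_2,\dots$ are absolute positive integers, and all constants in $O(\cdot)$ are absolute.

Let $g_0=1-\|x\|^2$ and $g_1,\dots,g_p\in\mathbb R[x_1,\dots,x_m]$. For $\eta\ge0$ define
$$F(\eta)=\{x\in\mathbb R^m:g_k(x)\ge-\eta\ \ (k=0,\dots,p)\},\qquad F=F(0).$$
We assume that $F\ne\emptyset$. Let $Q_r$ be the cone of polynomials $\sigma+\sum_{k=0}^p\sigma_kg_k$ in which $\sigma$ and the $\sigma_k$ are SOS and every summand has degree at most $2r$. Let $B_r\subset Q_r$ be the cone formed with $g_0$ alone. Then $B_rB_s\subset B_{r+s}$.

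Since $1-x_i^2\in B_1$, a telescoping sum gives $1-x^{2\alpha}\in B_{|\alpha|}$. From $2(1\pm x^\alpha)=(1\pm x^\alpha)^2+1-x^{2\alpha}$ we obtain the standard fact
$$\|f\|_1\pm f\in B_{\deg f}. \tag{2}$$

### 2.2 The min-max problem and its relaxation in a lifting space

Put
$$\gamma^*(\eta)=\min_z\max_{x\in F(\eta)}\varphi(x,z),\qquad\gamma^*=\gamma^*(0).$$
Let $C^*$ be the convex hull of $\{(x,xx^T):x\in F\}$. We state the theorem of [9] for vector variables. Ellipsoidal sets of matrices take this form after stacking the columns.

**Theorem 2.1** ([9, Lemma 2.1 and Theorem 2.3]). *Let $\widehat C$ be convex with $C^*\subset\widehat C\subset\{(v,W):W\succeq vv^T\}$. If $(\hat z,\widehat W)$ maximizes $\operatorname{Trace}M(W-vv^T)$ over $\widehat C$ with value $\hat\gamma$, then $F\subset E(\hat z,\hat\gamma)$. If $\widehat C=C^*$, then $\hat\gamma=\gamma^*$.*

In particular, an optimal center can be chosen in the convex hull of $F$. The same holds for $F(\eta)$.

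For $\omega\ge1$, let $\mathcal L_\omega$ be the set of linear functionals $L$ on the polynomials of degree at most $2\omega$ such that $L(1)=1$ and $L\ge0$ on $Q_\omega$. This set is compact, since $L(x^{\alpha+\beta})^2\le L(x^{2\alpha})L(x^{2\beta})\le1$ for $|\alpha|,|\beta|\le\omega$. Thus Theorem 2.1 applies to
$$\widehat C_\omega=\{(L(x),L(xx^T)):L\in\mathcal L_\omega\},$$
and its value is $\hat\gamma_\omega$. The maximization is an SDP with $\binom{m+2\omega}{m}$ moment variables [9, Section 2.4]. Its objective equals $L(\varphi(\cdot,z))-\varphi(L(x),z)$ for every $z$. Hence
$$\gamma-\varphi(\cdot,z)\in Q_\omega\ \text{ for some }z\quad\Longrightarrow\quad\gamma^*\le\hat\gamma_\omega\le\gamma. \tag{3}$$

### 2.3 A rational Gram matrix for univariate polynomials

Thom's lemma distinguishes the real roots of a polynomial by the signs of its derivatives (see [2]). We need a quantitative analogue for complex roots.

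**Lemma 2.2.** *Let $P\in\mathbb C[t]$ be monic of degree $d\ge2$, let $P(\alpha)=0$, and let $\beta\ne\alpha$. There is a $k\in\{0,\dots,d-1\}$ such that*
$$|P^{(k)}(\beta)-P^{(k)}(\alpha)|\ge\max\left\{\tfrac13|P^{(k)}(\alpha)|,\ |\beta-\alpha|^{d-k}\right\}.$$

*Proof:* Put $h=\beta-\alpha$ and $a_j=h^jP^{(j)}(\alpha)$. Choose $l$ maximizing $2^l|a_l|$. Since $a_0=0$ and $a_d\ne0$, we have $1\le l\le d$. Let $k=l-1$. Taylor's formula gives
$$|h|^k\,|P^{(k)}(\beta)-P^{(k)}(\alpha)|=\Big|\sum_{i\ge1}\frac{a_{k+i}}{i!}\Big|\ge|a_l|\Big(1-\sum_{i\ge2}\frac{2^{1-i}}{i!}\Big)\ge\frac23|a_l|.$$
It remains to note that $|a_l|\ge|a_k|/2$ and $|a_l|\ge|a_d|\ge2|h|^d$. ∎

Write $v(t)=(1,t,\dots,t^n)^T$.

**Lemma 2.3.** *For every $n\ge2$ there are a real polynomial $w$ and a real symmetric polynomial matrix $G$ of order $n+1$, whose variables are the coefficients of a monic polynomial $P$ of degree $2n$, with the following properties.*

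*(i) $\displaystyle v(t)^TG\,v(t)=w\Big(P(t)+\frac1{n+1}\sum_{i=0}^nt^{2i}\Big)$ identically.*

*(ii) The degrees of $w$ and of the entries of $G$ are $n^{O(1)}$. Their absolute values are at most $2^{n^{O(1)}}$ at every complex $P$ whose roots lie in the disk $|t|\le2$.*

*(iii) If $P$ is real, is nonnegative on $\mathbb R$, and has its roots in that disk, then $w\ge1$ and $G\succeq I$.*

*Proof:* Set $s=12n^2$, $\epsilon=2^{-s}$, $J=2ns$ and $\nu=1360s$. Write $P=\prod_{i=1}^{2n}(t-\alpha_i)$, and define
$$\kappa(\alpha,\beta)=\prod_{k=0}^{2n-1}\prod_{j=-J}^{J}\big(1+4^jP^{(k)}(\alpha)P^{(k)}(\beta)\big)^{\nu}.$$
For a perfect matching $\mu$ of $\{1,\dots,2n\}$, put
$$w_\mu=\prod_{\{i,l\}\in\mu}\kappa(\alpha_i,\alpha_l),\qquad
H_\mu(t,u)=\prod_{\{i,l\}\in\mu}\Big(tu-\frac{\alpha_i+\alpha_l}{2}(t+u)+\alpha_i\alpha_l\Big).$$
Each $H_\mu$ is symmetric in $t,u$ and satisfies $H_\mu(t,t)=P(t)$. Define a scalar $\tilde w$ and a symmetric matrix $\Gamma$ by
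$$\tilde w=\sum_\mu w_\mu,\qquad v(t)^T\Gamma v(u)=\sum_\mu w_\mu H_\mu(t,u),$$
and let
$$w=2(n+1)8^n\,\tilde w,\qquad G=2(n+1)8^n\Big(\Gamma+\frac{\tilde w}{n+1}I\Big).$$

The quantity $w$ and the entries of $G$ are symmetric polynomials in the roots, with real coefficients and of degree $n^{O(1)}$. They are therefore real polynomials, of no larger degree, in the coefficients of $P$. Assertion (i) holds by construction. If the roots lie in the disk, then $|P^{(k)}|\le(8n)^{2n}$ on the disk. There are at most $(2n)^n$ matchings, so (ii) follows.

Now let $P$ be as in (iii). Its real roots have even multiplicity. Hence some matching $\mu^*$ pairs every root with its conjugate. Each factor of $H_{\mu^*}$ has the form $(t-a)(u-a)+b^2$ with $a,b$ real. Thus $H_{\mu^*}=v(t)^T\Gamma^*v(u)$ with $\Gamma^*\succeq O$. We will show that $\Gamma$ is close to $\tilde w\Gamma^*$.

*A lower bound for $\tilde w$.* Define
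$$\Phi(\alpha)=\bigotimes_{k=0}^{2n-1}\bigotimes_{j=-J}^{J}\big(1,\,2^jP^{(k)}(\alpha)\big)^{\otimes\nu},\qquad\Pi=\prod_{i=1}^{2n}\|\Phi(\alpha_i)\|\ge1.$$
Then $\kappa(\alpha,\beta)=\Phi(\alpha)^T\Phi(\beta)$ and $\Phi(\bar\alpha)=\overline{\Phi(\alpha)}$. Let $\xi$ be a real standard Gaussian vector, and put $Z_i=\xi^T\Phi(\alpha_i)$. Let $A$ contain one index from each pair of $\mu^*$. Wick's formula for Gaussian moments gives
$$\tilde w=\mathbb E\prod_{i=1}^{2n}Z_i=\mathbb E\prod_{i\in A}|Z_i|^2 .$$
(See [6] for other uses of this link between matchings and products of linear forms.) The real or the imaginary part of $Z_i$ has variance at least $\|\Phi(\alpha_i)\|^2/2$. A standard normal variable $X$ satisfies $\mathbb E\log X^2=-1.27\ldots>-\log4$. Hence $\mathbb E\log|Z_i|^2\ge\log(\|\Phi(\alpha_i)\|^2/8)$, and Jensen's inequality yields
$$\tilde w\ge8^{-n}\Pi. \tag{4}$$

We claim next that every matching satisfies
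$$|w_\mu|\,\|H_\mu-H_{\mu^*}\|_1\le2n9^n\epsilon\,\Pi. \tag{5}$$
By the Cauchy–Schwarz inequality, $|w_\mu|\le\Pi$. Also each factor of $H_\mu$ has $\|\cdot\|_1\le9$. We distinguish two cases.

*Case 1: $|\bar\alpha_l-\alpha_i|<\epsilon$ for every $\{i,l\}\in\mu$.* The union of two perfect matchings is a bipartite graph. We may therefore choose $A$ to contain exactly one index from each pair of both $\mu$ and $\mu^*$. Let $i\in A$ and $\{i,l\}\in\mu$. The factors of $H_\mu$ and $H_{\mu^*}$ belonging to $i$ differ by
$$(\alpha_l-\bar\alpha_i)\big(\alpha_i-(t+u)/2\big),$$
whose norm is at most $3\epsilon$. Telescoping gives $\|H_\mu-H_{\mu^*}\|_1\le3n9^{n-1}\epsilon$, and (5) follows.

*Case 2: $|\bar\alpha_l-\alpha_i|\ge\epsilon$ for some $\{i,l\}\in\mu$.* Apply Lemma 2.2 to $\alpha_i$ and $\bar\alpha_l$. For the resulting $k$, the number $\theta=|P^{(k)}(\bar\alpha_l)-P^{(k)}(\alpha_i)|$ satisfies
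$$2^{-J}=\epsilon^{2n}\le\theta\le2(8n)^{2n}\le2^J.$$
Choose $j\in[-J,J]$ with $1/2<2^j\theta\le1$. Put $a=2^jP^{(k)}(\alpha_i)$ and $b=2^jP^{(k)}(\bar\alpha_l)$. Then $|a-b|>1/2$, $|a|\le3$ and $|b|\le4$, so
$$\frac{|1+a\bar b|^2}{(1+|a|^2)(1+|b|^2)}=1-\frac{|a-b|^2}{(1+|a|^2)(1+|b|^2)}\le1-\frac1{680}.$$
The number $(1+a\bar b)^\nu$ is a factor of $\kappa(\alpha_i,\alpha_l)$. Applying Cauchy–Schwarz to the remaining factors, we get $|w_\mu|\le e^{-\nu/1360}\Pi\le\epsilon\Pi$. Since $\|H_\mu-H_{\mu^*}\|_1\le2\cdot9^n$, (5) follows again.

Finally, sum (5) over all matchings and use (4). The spectral norm is at most the sum of the absolute values of the entries, so
$$\|\Gamma-\tilde w\Gamma^*\|\le2n(144n)^n\epsilon\,\tilde w\le\frac{\tilde w}{2(n+1)}.$$
Therefore $G\succeq8^n\tilde wI\succeq I$. Also $w\ge1$ by (4). ∎

### 2.4 Certificates with denominators

We now eliminate one variable at a time by passing to a Gram matrix. An induction of this type, without denominators, underlies Dritschel's factorization of positive trigonometric polynomials [4].

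**Lemma 2.4.** *Let $N\ge\max\{2,m\}$ be an integer and $0\le k\le m$. Suppose that $f\in\mathbb R[x_1,\dots,x_k]$ has size at most $N$ and that $f\ge1$ on $[-2,2]^k$. Then there is an SOS $\sigma$ of size at most $r=N^{c_1^k}$ such that $\sigma f-1\in B_r$.*

*Proof:* For $k=0$ take $\sigma=1$. For $k\ge1$, write $x'=(x_1,\dots,x_{k-1})$ and $t=x_k$. Put
$$n=N+2,\qquad P(t)=t^{2n}+3f(x',t)-3 .$$
This polynomial is monic in $t$. For complex $x',t$ with $|x_i|\le2\le|t|$ $(i<k)$,
$$|3f-3|\le2^{N+2}|t|^N<|t|^{2n}.$$
Thus the roots of $P$ lie in $|t|\le2$ for all such $x'$. If $x'\in[-2,2]^{k-1}$, the same estimate and the hypothesis $f\ge1$ show that $P\ge0$ on $\mathbb R$.

Substitute the coefficients of $P$ into $w$ and $G$ of Lemma 2.3. We obtain polynomials in $x'$ of degree $N^{O(1)}$ which are bounded by $2^{N^{O(1)}}$ on the complex unit polydisk. Cauchy's estimate and $m\le N$ show that they have size $N^{O(1)}$. On $[-2,2]^{k-1}$ we have $w\ge1$ and $G\succeq I$. Moreover,
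$$v(t)^TGv(t)=w\,(3f-1-b),\qquad b=(1-t^{2n})+\frac1{n+1}\sum_{i=0}^n(1-t^{2i})\in B_n .$$

Let $\Delta_1,\dots,\Delta_{n+1}$ be the leading principal minors of $G$, let $\Delta$ be their product, and let $\Delta_0=1$. Each $\Delta_j$ is at least $1$ on the cube. Jacobi's diagonalization formula reads
$$v(t)^TGv(t)=\sum_{j=1}^{n+1}\frac{\ell_j^2}{\Delta_{j-1}\Delta_j},$$
where $\ell_j$ is a linear form in $v(t)$ whose coefficients are minors of $G$. Put $w_0=w\Delta$ and $w_j=\Delta/(\Delta_{j-1}\Delta_j)$ for $j\ge1$. Then
$$w_0\,(3f-1-b)=\sum_{j=1}^{n+1}w_j\ell_j^2. \tag{6}$$
All $w_j$ and $\ell_j$ are polynomials of size at most $N^a$, for an absolute integer $a$. The $w_j$ depend only on $x'$ and are at least $1$ on $[-2,2]^{k-1}$.

By induction, there are SOS $\sigma_j$ of size at most $r'=N^{ac_1^{k-1}}$ such that
$$u_j:=\sigma_jw_j\in1+B_{r'}\qquad(j=0,\dots,n+1).$$
Let $U=\prod_{j=0}^{n+1}u_j^2$. By (6),
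$$3Uf-1=(U-1)+Ub+u_0\sigma_0\sum_{j=1}^{n+1}\ell_j^2\,w_j\prod_{i=1}^{n+1}u_i^2 .$$
Since $w_ju_j^2=w_j^2\sigma_ju_j$, every term on the right lies in $B_{O(Nr')}$. The SOS $\sigma=3U$ has size $O(Nr')$. Both bounds are at most $N^{a'}r'$ for an absolute integer $a'$. The choice $c_1=a+a'$ completes the induction. ∎

Next we bring in the constraints $g_k$.

**Lemma 2.5.** *Let $N\ge\max\{2,m,p\}$ be an integer. Suppose that $g_0,\dots,g_p$ and $h$ have size at most $N$, and that $h\ge2^{-N}$ on $F(2^{-N})$. Then there is an SOS $\pi$ of size at most $r=N^{c_2^m}$ such that $\pi h-1\in Q_r$.*

*Proof:* Put $n=2N$. On $[-2,2]^m$ we have $|g_k|,|h|\le2^n$. Following Newman [12], define
$$V(s)=\prod_{j=-n}^{6n}(1+2^js)^{4n},\qquad D(s)=V(s)^2+V(-s)^2,\qquad\psi(s)=\frac{sV(-s)^2}{D(s)} .$$
For $s\ge0$ we have $V(s)\ge\max\{1,|V(-s)|\}$. Hence $D\ge1$ on $\mathbb R$, and $\psi(s)\le s/2$ for $s\le0$.

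If $2^{-6n}\le s\le2^n$, some $j$ in the product satisfies $1\le2^js<2$. Then $|V(-s)|\le3^{-4n}V(s)$, and so $\psi(s)\le2^n3^{-8n}\le2^{-6n}$. The bound $\psi(s)\le2^{-6n}$ is obvious for $s<2^{-6n}$.

Consider
$$\tilde h=h-2^{2n+2}\sum_{k=0}^p\psi(g_k)$$
on $[-2,2]^m$, and note that $p+1\le2^n$. At a point of $F(2^{-n})$,
$$\tilde h\ge2^{-n}-2^{2-3n}\ge2^{-n-1}.$$
At any other point some $\psi(g_k)$ is at most $-2^{-n-1}$, so
$$\tilde h\ge-2^n+2^{n+1}-2^{2-3n}\ge1.$$
Consequently the polynomial $f=2^{n+1}\tilde h\prod_{k=0}^pD(g_k)$ is at least $1$ on the cube. It has the form $f=\tau h-\sum_k\tau_kg_k$, where $\tau$ and the $\tau_k$ are SOS of size $N^{O(1)}$.

Take $\sigma$ from Lemma 2.4 for this $f$, and let $\pi=\sigma\tau$. Then
$$\pi h-1=(\sigma f-1)+\sum_{k=0}^p\sigma\tau_kg_k,$$
and all sizes and orders are $N^{O(c_1^m)}$. ∎

### 2.5 The approximation ratio

The denominator can be removed at the price of a relative enlargement of the ellipsoidal set.

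**Lemma 2.6.** *Let $q$ be an SOS of degree at most $2$, let $0<\gamma\le2$, and let $r\ge1$ be an integer. Suppose that $\pi(\gamma-q)-1\in Q_r$ for an SOS $\pi$ of size at most $r$. Then*
$$\Big(1+\frac{64r^2}{\omega^2}\Big)\gamma-q\in Q_\omega\qquad\text{for every integer }\omega\ge8r .$$

*Proof:* Let $k=\lfloor\omega/3\rfloor$, so that $k\ge\omega/4$ and $r+2k+1\le\omega$. Let $S(s)=T_k(2s/\gamma-1)$, where $T_k$ is the Chebyshev polynomial.

A univariate polynomial $\chi$ which is nonnegative on $[0,\infty)$ has the form $\sigma_0(s)+s\sigma_1(s)$ with $\sigma_0,\sigma_1$ SOS. Hence $\chi(q)$ is SOS. This applies to $\chi_1(s)=\gamma-(\gamma-s)S(s)^2$, because $|S|\le1$ on $[0,\gamma]$. Using (2), we obtain
$$2^{r+1}-S(q)^2=(2^{r+1}-\gamma\pi)+\pi\chi_1(q)+S(q)^2\big(\pi(\gamma-q)-1\big)\in Q_\omega. \tag{7}$$

Let $s_1=\gamma\cosh^2(r/k)$, so that $S(s_1)=\cosh2r$. The tangent to $S^2$ at $s_1$ is $l(s)=\cosh^22r+\lambda(s-s_1)$ with $\lambda>0$. Since $S^2$ is convex on $[\gamma,\infty)$, we have $l\le S^2$ there. On $[0,\gamma]$ we have $l\le l(\gamma)\le1$. Thus $\chi_2=S^2+1-l$ is nonnegative on $[0,\infty)$. Adding $\chi_2(q)$ to (7) gives
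$$2^{r+1}-\sinh^22r+\lambda(s_1-q)\in Q_\omega .$$
Since $\sinh^22r\ge2^{r+1}$, it follows that $s_1-q\in Q_\omega$. Finally, $r/k\le4r/\omega\le1/2$, and $\cosh^2y\le1+4y^2$ for $0\le y\le1/2$. ∎

These lemmas combine into our main theorem.

**Theorem 2.7.** *Let $N\ge\max\{2,m,p\}$ be an integer, and let the real polynomials $g_1,\dots,g_p$ have size at most $N$. Assume that $g_0=1-\|x\|^2$ and $F\neq\emptyset$. Put $K=N^{c_3^m}$. For every positive semidefinite $M$ and every $\omega\ge K$,*
$$\gamma^*\le\hat\gamma_\omega\le\Big(1+\frac{K^2}{\omega^2}\Big)\gamma^*(2^{-N}).$$
*More precisely, $(1+K^2/\omega^2)\gamma^*(2^{-N})-\varphi(\cdot,z)\in Q_\omega$ for some $z$.*

*Proof:* The case $M=O$ is trivial. By homogeneity, assume that the largest eigenvalue of $M$ is $1$, with unit eigenvector $u$. Let $\gamma=\gamma^*(2^{-N})$, let $z$ be an optimal center in the convex hull of $F(2^{-N})$, and put $q=\varphi(\cdot,z)$. Since $\|x\|^2\le2$ on $F(2^{-N})$, we have $\gamma\le2$, $\|z\|\le2$ and $\|q\|_1\le9m^2$. So $\gamma-q$ has size at most $8N$.

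Every $g_k$, including $g_0$, has size at most $N$. Its derivative in the direction $u$ is therefore bounded on $[-2,2]^m$ by $N2^{2N-1}\le2^{3N-1}$. Let $\rho=2^{-4N}$. If $x\in F(2^{-8N})$, then $x\pm\rho u\in F(2^{-N})$, and hence
$$q(x)+\rho^2=\tfrac12\big(q(x+\rho u)+q(x-\rho u)\big)\le\gamma .$$
Thus $\gamma-q\ge2^{-8N}$ on $F(2^{-8N})$, and in particular $\gamma>0$.

Apply Lemma 2.5 to $h=\gamma-q$ with $8N$ in place of $N$. Then apply Lemma 2.6 with $r=(8N)^{c_2^m}$. For $c_3=7c_2$ we have $8r\le K$, which gives the certificate. The inequalities follow from (3). ∎

The constant $K$ does not depend on $M$, on the diameter of $F$, or on any regularity constant of the constraints.

## 3 Semialgebraic sets with integer data

### 3.1 Comparison with the smallest ellipsoidal set

For integer data we can remove the perturbation $2^{-N}$. In this subsection and the next we allow $g_0=R^2-\|x\|^2$ with a positive integer $R$.

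We use the following case of effective quantifier elimination [2, Theorem 14.16]. Consider a prenex formula with one free variable and two quantifier blocks of $k_1$ and $k_2$ variables. Suppose that its polynomials have degree at most $d$, where $d\ge2$, and integer coefficients of at most $\tau$ bits. Then it is equivalent to a quantifier-free formula whose polynomials have integer coefficients of at most $\tau d^{O(k_1k_2)}$ bits.

**Theorem 3.1.** *Let $g_0,\dots,g_p$ have integer coefficients and size at most an integer $N\ge\max\{2,m,p\}$, and let $F\neq\emptyset$. Let $0<\delta\le1$ and $K=(N+\log_2(1/\delta))^{c^m}$. Assume one of the following.*

*(a) The entries of $M\succeq O$ are integers of absolute value at most $2^N$, and $\gamma^*>0$.*

*(b) $M\succeq O$ is an arbitrary real matrix, and $F$ lies in no hyperplane.*

*Then for every $\omega\ge K/\sqrt\delta$ there is a $z$ with $(1+\delta)\gamma^*-\varphi(\cdot,z)\in Q_\omega$, and*
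$$\gamma^*\le\hat\gamma_\omega\le(1+\delta)\gamma^*.$$
*If $M$ is as in (a) but $\gamma^*=0$, then $\hat\gamma_\omega\le\delta$ for every $\omega\ge K$.*

*Proof:* Substituting $Rx$ for $x$, and replacing $M$ by $R^2M$ and $N$ by $N^2$, we may assume $R=1$. Let $n=\lceil3/\delta\rceil$, and let $\Psi(\eta)$ be the formula
$$\forall x,z\ \exists y:\quad x\in F(\eta)\ \Rightarrow\ \big[\,y\in F\ \text{ and }\ n\varphi(x,z)\le(n+1)\varphi(y,z)\,\big].$$
In case (b), write $M=A^TA$ and include the entries of the square matrix $A$ in the universal block. Taking for $z$ an optimal center of $F$, we see that $\Psi(\eta)$ implies $\gamma^*(\eta)\le(1+\delta/3)\gamma^*$.

The formula holds for all sufficiently small $\eta>0$. Indeed, $e(\eta)=\max_{x\in F(\eta)}\operatorname{dist}(x,F)$ tends to $0$ by compactness. If $x\in F(\eta)$ and $y$ maximizes $\varphi(\cdot,z)$ over $F$, then
$$\sqrt{\varphi(x,z)}\le\sqrt{\varphi(y,z)}+\sqrt{\|M\|}\,e(\eta),\qquad\varphi(y,z)\ge\gamma^*.$$
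This settles case (a). In case (b), the convex hull of $F$ contains a ball of some radius $\rho>0$. Hence $\gamma^*\ge\rho^2\|M\|$ for every $M$, and the estimate is uniform in $M$.

After eliminating the quantifiers, $\Psi(\eta)$ depends only on the signs of univariate integer polynomials with coefficients of at most
$$T=(N+\log_2(1/\delta))^{O(m^3)}$$
bits. We take $T\ge N$ to be an integer. By Cauchy's root bound, these signs are constant on $(0,2^{-T-2}]$. Therefore $\Psi(2^{-T-2})$ is true.

Apply Theorem 2.7 with $T+2$ in place of $N$, and let $K'=(T+2)^{c_3^m}$. For $\omega\ge K'\sqrt{3/\delta}$ we obtain the certificate, since $(1+\delta/3)^2\le1+\delta$. For a suitable $c$ we have $\sqrt3K'\le K$.

If $\gamma^*=0$, replace the last inequality in $\Psi$ by $n\varphi(x,y)\le1$. The new formula again holds for small $\eta$. An optimal center $z^*$ satisfies $M(y-z^*)=0$ for all $y\in F$, so the formula implies $\gamma^*(\eta)\le\delta/3$. The same argument gives $\hat\gamma_\omega\le2\delta/3$ for $\omega\ge K'$. ∎

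### 3.2 Ellipsoids of free shape

Nie and Demmel [13] minimize $\operatorname{Trace}M^{-1}$ over $z$ and $M\succ O$ subject to $1-\varphi(\cdot,z)\in Q_\omega$. The same constraint is used in [15] to minimize the volume.

Assume the hypotheses of case (b) of Theorem 3.1, and let $\omega\ge K/\sqrt\delta$. For every ellipsoid containing $F$, a translate of its dilation by $\sqrt{1+\delta}$ is then feasible for these relaxations. Their optimal values are therefore within a factor $1+\delta$ of the minimum trace, and within a factor $(1+\delta)^{m/2}$ of the minimum volume, respectively.

### 3.3 A lower bound on the relaxation order

The order in Theorem 3.1 must grow with the bit length, even for fixed degrees, and the exponent of $\delta$ cannot be improved. The example below uses Chebyshev extrapolation in the spirit of Stengle [14]; see also [8].

**Theorem 3.2.** *Let $4\le i\le s$ be integers, $\delta=2^{-i}$ and $N=16s$. Take $m=p=1$, $M=1$, $g_0=1-x^2$ and $g_1=2^{15s}g$, where*
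$$g=(1-3\delta-x^2)\big((1-x^2)^2+2^{-14s}\big).$$
*Then $g_1$ has integer coefficients and size at most $N$, and $\hat\gamma_\omega>(1+\delta)\gamma^*$ for $1\le\omega\le N/(16\sqrt\delta)$.*

*Proof:* The assertion on $g_1$ follows from $i\le s$ and $\|g\|_1\le10$. We have $F=\{x:x^2\le1-3\delta\}$, so $\gamma^*=1-3\delta$.

Let $\mu$ be the arcsine probability measure on $[-\rho,\rho]$, where $\rho^2=1-4\delta$. Define
$$L(f)=(1-\delta)\frac{f(1)+f(-1)}2+\delta\int f\,d\mu .$$
Clearly $L(h^2)\ge0$ and $L(g_0h^2)\ge0$ for every $h$.

Write $1/\rho=\cosh\beta$ with $\beta>0$. Then $\tanh\beta=2\sqrt\delta\le1/2$, which gives $\beta\le3\sqrt\delta$. Let $\deg h\le\omega\le s/\sqrt\delta$. Expanding $h$ in the orthonormal basis $1,\sqrt2\,T_j(x/\rho)$ and applying Cauchy–Schwarz, we obtain
$$3h(\pm1)^2\le3(2\omega+1)e^{2\omega\beta}\int h^2d\mu\le2^{2s}\,2^{9s}\int h^2d\mu .$$
On the support of $\mu$ we have $g\ge\delta^3$, while $g(\pm1)=-3\delta2^{-14s}$. Hence
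$$L(gh^2)\ge\delta\,(\delta^3-2^{-3s})\int h^2d\mu\ge0 .$$
Thus $L\in\mathcal L_\omega$. Since $L(x)=0$, we conclude that $\hat\gamma_\omega\ge L(x^2)\ge1-\delta>(1+\delta)(1-3\delta)$. ∎

## 4 Error bounds in polynomial optimization problems

Consider the problem
$$\text{minimize } f_0(x)\quad\text{subject to}\quad x\in F_0=\{x:g_k(x)\ge0\ \ (k=0,\dots,p)\}, \tag{8}$$
where $g_0=1-\|x\|^2$ and $F_0\neq\emptyset$. Assume that $f_0$ and the $g_k$ have integer coefficients and size at most an integer $N\ge\max\{2,m,p\}$. Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f_0$ on $F_0$.

The procedure of [9] first computes a lower bound, here $\kappa^\omega=\sup\{\kappa:f_0-\kappa\in Q_\omega\}$. Given an upper bound $\tilde f_0\ge f_{\min}$, it then encloses
$$F=\{x\in F_0:f_0(x)\le\tilde f_0\}.$$
We obtain relative guarantees for both stages.

**Theorem 4.1.** *Let $0<\delta\le1$ and $\omega\ge(N+\log_2(1/\delta))^{c_4^m}/\sqrt\delta$.*

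*(i) If $f_{\max}>f_{\min}$, then $0\le f_{\min}-\kappa^\omega\le\delta(f_{\max}-f_{\min})$.*

*(ii) Let $\tilde f_0=a/b\ge f_{\min}$, where $a$, $b>0$ and the entries of $M\succeq O$ are integers of absolute value at most $2^N$. Describe $F$ by adding the constraint $g_{p+1}=a-bf_0$. If $\gamma^*>0$ for this set, then $\hat\gamma_\omega\le(1+\delta)\gamma^*$.*

*Proof:* Assertion (ii) is Theorem 3.1 with $3N$ in place of $N$.

For (i), introduce a variable $y$ and add the constraints $\pm(y-f_0)\ge0$ and $4^{N+1}-\|x\|^2-y^2\ge0$. Apply Theorem 3.1, with $4N$ in place of $N$, to the matrix $M$ which selects the coordinate $y$. Put $\rho=\sqrt{1+\delta}\,(f_{\max}-f_{\min})/2$. We obtain a number $z$ and a certificate for $\rho^2-(y-z)^2$ of order
$$\omega'=\big\lceil(4N+\log_2(1/\delta))^{c^{m+1}}/\sqrt\delta\,\big\rceil.$$

Now substitute $y=f_0(x)$. The constraints $\pm(y-f_0)$ vanish. The new ball constraint becomes
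$$g_0+(2^N-f_0)(2^N+f_0)+(3\cdot4^N-1),$$
which lies in $B_{2N}$ by (2). Hence $\rho^2-(f_0-z)^2\in Q_{N(\omega'+2)}\subset Q_\omega$ for a suitable $c_4$. In particular, $f_{\max}\le z+\rho$. The identity
$$2\rho(\rho+f_0-z)=(\rho+f_0-z)^2+\rho^2-(f_0-z)^2$$
then gives $\kappa^\omega\ge z-\rho\ge f_{\max}-2\rho\ge f_{\min}-\delta(f_{\max}-f_{\min})$. ∎

**Remark 4.2.** In (ii), the bound on the objective has its own localizing matrix. Problem (17) of [9] imposes only the scalar inequality $L(f_0)\le\tilde f_0$, and this is not sufficient. Take $F_0=[0,1]$, $f_0=x$, $M=1$ and $\tilde f_0=\epsilon\in(0,1)$. Then $\gamma^*=\epsilon^2/4$. The measure with masses $1-\epsilon$ at $0$ and $\epsilon$ at $1$ satisfies the scalar inequality and has variance $\epsilon(1-\epsilon)$. With the scalar inequality, the ratio is therefore at least $4(1-\epsilon)/\epsilon$ at every order.

## 5 Concluding discussion

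Under the assumptions of Theorem 3.1, the enclosing set of Kojima and Yamashita has squared radius within a factor $1+\delta$ of the smallest one. In fixed dimension, the relaxation order that achieves this is polynomial in the degrees, the number of constraints, the bit length and $1/\delta$.

The bound is theoretical. Its exponent grows exponentially with $m$, because Lemma 2.4 raises the size to a fixed power for each variable, whereas the lower bound of Theorem 3.2 is only linear in $N$. We do not know whether $K$ in Theorem 2.7 can be replaced by $N^{O(m)}$, or even by $N^{O(1)}$. Our proof also uses multipliers in all the variables, so it gives no guarantee for the sparse relaxation of [9, Section 3].

## References

[1] L. Baldi and B. Mourrain (2023) "On the effective Putinar's Positivstellensatz and moment approximation," *Math. Program.*, **200**, 71–103.

[2] S. Basu, R. Pollack and M.-F. Roy (2006) *Algorithms in Real Algebraic Geometry*, 2nd ed., Springer, Berlin.

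[3] A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera (2026) "Optimal degree bounds for sum-of-squares representations," arXiv:2610.24638.

[4] M. A. Dritschel (2004) "On factorization of trigonometric polynomials," *Integral Equations Operator Theory*, **49**, 11–42.

[5] Y. C. Eldar, A. Beck and M. Teboulle (2008) "A minimax Chebyshev estimator for bounded error estimation," *IEEE Trans. Signal Process.*, **56**, 1388–1397.

[6] P. E. Frenkel (2008) "Pfaffians, hafnians and products of real linear functionals," *Math. Res. Lett.*, **15**, 351–358.

[7] O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga (2026) "Degree bounds for Positivstellensätze of general semialgebraic sets," arXiv:2605.15821.

[8] D. Henrion and M. Safey El Din (2026) "Convergence rate of the moment-SOS hierarchy for univariate polynomial optimization," arXiv:2609.20544.

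[9] M. Kojima and M. Yamashita (2009) "Enclosing ellipsoids and elliptic cylinders of semialgebraic sets and their application to error bounds in polynomial optimization," Research Report B-459, Dept. of Mathematical and Computing Sciences, Tokyo Institute of Technology.

[10] J. B. Lasserre (2001) "Global optimization with polynomials and the problem of moments," *SIAM J. Optim.*, **11**, 796–817.

[11] H. Lombardi, D. Perrucci and M.-F. Roy (2020) "An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem," *Mem. Amer. Math. Soc.*, **263**, no. 1277.

[12] D. J. Newman (1964) "Rational approximation to $|x|$," *Michigan Math. J.*, **11**, 11–14.

[13] J. Nie and J. W. Demmel (2005) "Minimum ellipsoid bounds for solutions of polynomial systems via sum of squares," *J. Global Optim.*, **33**, 511–525.

[14] G. Stengle (1996) "Complexity estimates for the Schmüdgen Positivstellensatz," *J. Complexity*, **12**, 167–174.

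[15] Y. Tang, J.-B. Lasserre and H. Yang (2023) "Uncertainty quantification of set-membership estimation in control and perception: revisiting the minimum enclosing ellipsoid," arXiv:2311.15962.

[16] Y. Xia, M. Yang and S. Wang (2019) "Chebyshev center of the intersection of balls: complexity, relaxation and approximation," arXiv:1901.07645.

[17] Y. Zhao and T. Gan (2026) "Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares," arXiv:2610.26976.
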